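# The disclosure cost of honest confidence intervals for transported complier effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, within a factor of order $\log^3 n$, the optimal expected length of honest confidence intervals for a transported complier effect when the source and target samples stay at separate sites. Each site holds $n$ records, and the sites may exchange any number of messages of any length. The only constraint is on disclosure: under every law in the model, the mutual information between the messages and the records is at most $B\ge1$.

The model has a valid monotone instrument, bounded outcomes, overlap, densities bounded above and below on $[0,1]^d$, conditional transport of complier quantities, and nuisance functions with a common known Hölder exponent $\beta$. The characterization is uniform in $B$ and in the first-stage floor $0<a\le1/4$. For each budget, one protocol attains it at all floors.

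Put $s=\beta/d$. At a fixed floor, the disclosure needed to retain the pooled-data rate is bounded if $s>1/2$, of order $n^{1/(2s)-1}$ if $1/4<s<1/2$, and between orders $n$ and $n\log n$ if $s<1/4$. At a fixed floor with bounded disclosure and $s<1/2$, the optimal length has order $n^{-2s/(2s+1)}$, the product rate of first-order doubly robust estimation. Any faster rate requires unbounded information about individual records. When the first stage is weak, the absence of defiers lowers this cost.

## 1 Introduction

A transported effect combines outcomes recorded in a trial with covariates recorded elsewhere, often by another custodian. When the nuisance functions are rough, optimal estimators link the two samples very finely. For a scalar covariate and Hölder exponent $1/8$, CausalSmith [2026] shows that honest intervals for the transported complier effect have optimal length $\min\{1,n^{-1/3}/a\}$, where $a$ is a floor on the first stage. The attaining estimator compares the samples on about $n^{4/3}$ cells, a scale below the spacing between individuals. We ask whether this access to individual records is a feature of that estimator or a requirement of the problem.

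We keep that paper's causal model and equal sample sizes, and allow any dimension $d$ and any common known Hölder exponent $\beta$. The two sites may communicate at any length. Their *disclosure* is the mutual information between the transcript and the records, computed with the population law held fixed. It measures what the messages reveal about the sampled individuals beyond the populations they came from.

Theorem 1 gives the minimax length, within a factor of order $\log^3n$, for every disclosure budget $B\ge1$ and every floor $0<a\le1/4$. With $s=\beta/d$ and a fixed floor, the rate is

$$
n^{-\min\{1/2,\;4s/(4s+1)\}}+\min\big\{(n^2B)^{-s/(2s+1)},\ (nB)^{-2s/(4s+1)}\big\}.
$$

Theorem 2 gives the following orders at a fixed floor, with no hidden logarithms.

| Smoothness | Pooled-data length | Length with $B=1$ | Disclosure needed for the pooled length |
|---|---|---|---|
| $s>1/2$ | $n^{-1/2}$ | $n^{-1/2}$ | bounded |
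| $1/4<s<1/2$ | $n^{-1/2}$ | $n^{-2s/(2s+1)}$ | $n^{1/(2s)-1}$ |
| $s<1/4$ | $n^{-4s/(4s+1)}$ | $n^{-2s/(2s+1)}$ | between $n$ and $n\log n$ |

The two familiar smoothness thresholds of semiparametric estimation are therefore also thresholds for disclosure. Below $s=1/4$, every rate-optimal procedure reveals at least a constant amount of information per record on average, under some law in the model.

The dependence on the floor is not obtained by dividing the displayed rate by $a$. Monotonicity bounds the outcome contrast by the compliance contrast, so fine features of the target density matter less when compliance is rare. For $s=1/8$, and up to logarithms, retaining the pooled length takes disclosure $n$ when $a\ge n^{-1/6}$ and bounded disclosure when $a\le n^{-1/4}$.

The attaining protocol works one spatial scale at a time. At each scale the target either releases noisy coefficients or answers local queries chosen by the source. The converse correlates the target density with the source contrast through a prior on admissible instrumental-variable laws. An information inequality then limits how well any interactive protocol can detect that correlation.

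Section 2 discusses earlier work, Section 3 sets out the model, and Section 4 states the results. Section 5 interprets them. Appendices A and B develop the upper and lower constructions, and Appendix C proves the main results.

## 2 Related work

The immediate benchmark is CausalSmith [2026], whose Theorem 1 treats $d=1$, $\beta=1/8$ and pooled data. We take from it the model, the length criterion, score inversion, and the potential-outcome realization used in Appendix B. Identification of transported complier effects is developed by Chen and Huang [2025].

The pooled exponent goes back to Bickel and Ritov [1988] and Birgé and Massart [1995]. Robins et al. [2008, 2009] obtain it for causal functionals, and Zeng et al. [2025] study it for transport. Our source-side statistic follows the higher-order expansions of Robins et al. [2008] and the order-dependent truncation of Kerkyacharian and Picard [1996].

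Transport from aggregate data is addressed by matching-adjusted comparison [Signorovitch et al., 2010] and by federated estimation [Han et al., 2025]. Those methods use selected summaries and working models. Our converse covers every two-site exchange in a nonparametric model.

The closest lower-bound techniques come from communication complexity. Hadar et al. [2019] treat interactive estimation of binary and Gaussian correlations, and Liu [2023] treats sparse binary pairs. Lemma 5 uses their reduction to $I(X;Y)-I(X;Y\mid W)$ and its tensorization. Its one-coordinate bound handles unequal, dense or sparse inputs under a moment condition. Andoni et al. [2019] show that sketching can beat subsampling in two-party closeness testing, a phenomenon that also occurs here.

These arguments charge for bits, or for information under the correlated law. Here the correlated law is a prior mixture, while disclosure is charged under each component. Lemma 6 bridges the difference by combining the Fisher-information bound of Barnes and Özgür [2021] with a logarithmic Sobolev argument of the kind used by Aras et al. [2019].

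Information about a sample given its population law has been used to measure memorization in prediction [Brown et al., 2021; Feldman et al., 2025]. Under local differential privacy, Butucea et al. [2023] find an elbow at smoothness $1/2$ for interactive estimation of a quadratic functional. Kormos and van der Vaart [2026] study private rate-double-robust inference. In our setting each site has unrestricted use of its own sample.

## 3 Model, transport restrictions and inference criterion

Fix $d\ge1$, $\beta>0$, $0<\alpha<1$, $0<c_f<1<C_f$ and $L>1$, and put $s=\beta/d$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on these quantities. Throughout, $n$ exceeds a threshold with the same dependence. Information is measured in nats.

### 3.1 The observed experiment and its restrictions

Let $\ell=\lceil\beta\rceil-1$. The Hölder norm is the largest of the supremum norms of derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder seminorms of derivatives of order $\ell$.

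**Assumption 1 (Sampling).** The source holds $n$ independent copies of $(X,Z,D,Y)$, with $X\in[0,1]^d$, binary encouragement $Z$ and binary receipt $D$. Independently, the target holds $n$ independent draws of its covariate.

**Assumption 2 (Density, overlap and smoothness).** The covariate densities $f_S,f_T$ lie in $[c_f,C_f]$, and the propensity $e$ lies in $[1/4,3/4]$. These functions and the source arm means $m_{Az}(x)=E[A\mid X=x,Z=z]$, for $A\in\{Y,D\}$, have Hölder norm at most $L$.

**Assumption 3 (Instrument validity and complier transport).**

- Potential outcomes lie in $[0,1]$, and $D(1)\ge D(0)$.
- In the source, $D=D(Z)$, $Y=Y(D)$, and $Z$ is independent of the potential variables given $X$.
- With $C=D(1)-D(0)$, both $E[C\mid X]$ and $E[(Y(1)-Y(0))C\mid X]$ agree across populations.
- The target complier share $\mu$ is positive.

Let $\mathcal M$ be the resulting class of laws. Write $\pi_1=e$, $\pi_0=1-e$, $\Delta_A=m_{A1}-m_{A0}$ and $T_A=\int f_T\Delta_A$.

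Lemma 1 of CausalSmith [2026], whose proof uses neither the dimension nor the exponent, shows that $\Delta_D=E[C\mid X]$ and $\Delta_Y=E[(Y(1)-Y(0))C\mid X]$. Hence $\mu=T_D$, and the target complier effect is $\theta=T_Y/T_D\in[-1,1]$. It also follows that

$$
|\Delta_Y|\le\Delta_D,\qquad \|\Delta_A\|_1\le\mu/c_f. \tag{1}
$$

### 3.2 Disclosure, global honesty and expected length

**Definition 1 (Protocol and disclosure).** Each site has an independent private seed. The sites alternately send messages in standard Borel spaces. Each message is a measurable function of the sender's sample, its seed and the earlier messages. The exchange stops after an almost surely finite number of rounds, determined by the messages. A designated site then reports an interval in $[-1,1]$, using its sample, its seed and the transcript $W$. The disclosure is

$$
\sup_{P\in\mathcal M} I_P(W;\ \text{both samples}).
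$$

**Definition 2 (Disclosure frontier).** A protocol is honest if its interval covers $\theta(P)$ with probability at least $1-\alpha$ for every $P\in\mathcal M$. For $1\le B\le\infty$ and $0<a\le1/4$, set

$$
L_{n,B}(a)=\inf\ \sup_{P\in\mathcal M:\ a\le\mu(P)\le1/4}E_P[\text{length}],
$$

where the infimum is over honest protocols with disclosure at most $B$.

## 4 Main results and an attaining interval

The frontier combines the pooled rate

$$
r_n=n^{-\min\{1/2,\;4s/(4s+1)\}}
$$

with a disclosure penalty.

**Definition 3 (Disclosure penalty).** For real $k\ge1$ and $w>0$, let

$$
N(w)=\min\{n,\ n^2w^{1/(2s)}\},\qquad
\nu(k,w)=\min\Big\{\frac{k}{\sqrt{nN(w)}},\ k^{-s}+\sqrt{\frac kn}\Big\}.
$$

With $\bar w_k=\min\{a,k^{-s}\}$, define

$$
\delta_{n,B}(a)=\sup_{k\ge1,\ 0<w\le\bar w_k}\ \min\Big\{k^{-s}w,\ \frac{\nu(k,w)}{\sqrt B}\Big\}.
$$

On a partition into $k$ cells, the target density can oscillate with amplitude $k^{-s}$. Smoothness and (1) limit the typical amplitude of the source contrast to $\bar w_k$. Ignoring oscillations of amplitudes $k^{-s}$ and $w$ costs $k^{-s}w$, and measuring their alignment costs $\nu(k,w)/\sqrt B$. The quantity $N(w)$ is the effective source sample size. It falls below $n$ when the contrast can be seen only through close pairs of source records.

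### 4.1 Multiscale representation and two exchanges

A *level* is a number $k=2^{jd}$, $j\ge0$, and the $k$-cells are the dyadic cubes of volume $1/k$. Let $\Pi_k$ be the orthogonal projection onto functions that are polynomials of degree at most $\ell$ on each $k$-cell. Put $\Gamma_1=\Pi_1$ and $\Gamma_k=\Pi_k-\Pi_{k/2^d}$. Then

$$
T_A=\sum_k\langle\Gamma_kf_T,\Gamma_k\Delta_A\rangle .
$$

The target applies $\Gamma_k$ to its empirical measure to obtain $\hat f_k$. The source computes an estimate $\hat\Delta_k$ of $\Gamma_k\Delta_A$, defined in Appendix A.

**Algorithm 1 (Two ways to approximate $\langle\hat f_k,\hat\Delta_k\rangle$).**

- *Release with parameter $q>0$.* The target sends the orthonormal coefficients of $\hat f_k$, each with independent Gaussian noise of variance $k/(nq)$. The source pairs them with $\hat\Delta_k$.
- *Query with parameter $q>0$.* The source sends a Poisson$(q)$ number of independent $k$-cells $Q$, drawn with probabilities $p_Q=\|\hat\Delta_k1_Q\|_1/\|\hat\Delta_k\|_1$. For each, the target returns a rounded version $\tilde f$ of the polynomial $\hat f_k|_Q$, accurate to $1/n$. The source sums the values $\langle\tilde f1_Q,\hat\Delta_k\rangle/(q\,p_Q)$. If $\hat\Delta_k=0$, it sends arbitrary cells and uses the value zero.

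The source adds the results over levels and inverts an affine score, as in Lemma 4.

### 4.2 The frontier and its thresholds

**Theorem 1 (Disclosure frontier).** Under Assumptions 1–3, uniformly over $1\le B\le\infty$ and $0<a\le1/4$,

$$
\frac1{\log^3n}\min\Big\{1,\frac{r_n+\delta_{n,B}(a)}a\Big\}\ \lesssim\ L_{n,B}(a)\ \lesssim\ \log^3n\,\min\Big\{1,\frac{r_n+\delta_{n,B}(a)}a\Big\}.
$$

For each $n$ and $B$, a single honest protocol attains the upper bound at every floor.

**Proposition 1 (Closed forms).** For $1\le B<\infty$, put

$$
\rho=\min\big\{(n^2B)^{-\frac s{2s+1}},\ (nB)^{-\frac{2s}{4s+1}}\big\},\qquad
\delta^\circ=\min\big\{\rho,\ a(a^2n^2B)^{-\frac s{2s+2}},\ a(a^2nB)^{-\frac s{2s+1}}\big\}.
$$

1. If $a\ge\sqrt\rho$, then $r_n+\delta_{n,B}(a)\asymp r_n+\rho$.
2. If $s\ge1/8$, then $r_n+\delta_{n,B}(a)\asymp r_n+\delta^\circ$ at every floor.
3. In all cases, $\delta_{n,B}(a)\le r_n+a\,r_n^s$.

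**Theorem 2 (Fixed floor, without logarithmic loss).** Under Assumptions 1–3, fix $a\in(0,1/4]$ and $\gamma>0$. Constants and the sample-size threshold may depend on both.

1. If $s\ne1/2$ and $1\le B\le n^{4s-\gamma}$, then $L_{n,B}(a)\asymp r_n+(n^2B)^{-s/(2s+1)}$.
2. If $B\ge n^{4s+\gamma}$, then $L_{n,B}(a)\gtrsim r_n+(nB)^{-2s/(4s+1)}$.
3. There is a constant $C_1$ such that $L_{n,B}(a)\asymp r_n$ whenever $B\ge C_1n\log n$.

Since $L_{n,B}(a)$ is nonincreasing in $B$, these statements give the table in Section 1.

## 5 Discussion and open questions

Take $s=1/8$, the case of CausalSmith [2026], and $a\ge n^{-1/3}$. Solving $\delta^\circ\le n^{-1/3}$ gives the budget at which the length $n^{-1/3}/a$ becomes attainable, up to logarithmic factors:

$$
B\asymp\begin{cases}
n,& a\ge n^{-1/6},\\
a^8n^{7/3},& n^{-5/24}\le a\le n^{-1/6},\\
a^{16}n^4,& n^{-1/4}\le a\le n^{-5/24},\\
1,& a\le n^{-1/4}.
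\end{cases}
$$

For every $s$, part 3 of Proposition 1 shows that bounded disclosure gives vanishing length once $a\gg r_n\log^3n$. A disclosure limit can therefore cost a power of $n$ in precision, but it moves the boundary of informative inference by at most a logarithmic factor.

For $s<1/8$ the closed form $\delta^\circ$ is no longer correct. Take $B=1$ and $a=n^{-2s-\gamma}$ with $\gamma$ small. The pair $w=a$, $k^{1+s}=a^{1+1/(4s)}n^{3/2}$ gives $\delta_{n,1}(a)\ge(a^{3/4}n^{-3s/2})^{1/(1+s)}$. This exceeds $r_n+\delta^\circ$ by a power of $n$. In this phase a rough propensity conceals the source contrast at one scale while the target density aligns with it at another.

Theorem 2 also holds for the transported average treatment effect, which is the submodel $D=Z$, with length evaluated over that submodel. The only change is to use $P(Y=1\mid Z=z,X)=1/2+y_z$ in Algorithm 2.

### 5.1 Open questions

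The exact logarithmic factors in Theorem 1 remain undetermined. So does the exact order of the required disclosure at $s=1/2$, at $s=1/4$, and between $n$ and $n\log n$ for $s<1/4$.

### 5.2 Limitations and future work

The results concern equal sample sizes, a common known exponent and connected intervals. Disclosure is an average over samples and gives no worst-case guarantee to any one person. The reported interval is not charged to the budget. The model has no trusted third party, and it gives no credit for messages that are only computationally hard to decode. The constants are not optimized.

# Appendices

## A Upper-bound proofs

### A.1 The source statistic

Let $\bar\Pi_k$ be the analogue of $\Pi_k$ with degree $2\ell$, and let $\bar\Pi_\infty$ be the identity. The kernels of $\Pi_k$ and $\bar\Pi_k$ are $O(k)$ and vanish unless both arguments share a $k$-cell. These operators are therefore uniformly bounded on $L^\infty$ and from signed measures to $L^1$. They approximate a function with bounded Hölder norm on each cell within $O(k^{-s})$. Let $\kappa$ be the largest level not exceeding $n$.

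Fix a response $A$ and an arm $z$, and write $m=m_{Az}$ and $h=f_S\pi_z$. Split the source sample into blocks $0,\dots,p$ of nearly equal size. From block 0 form a histogram $\hat h$ of $h$ at the largest level not exceeding $\sqrt n$, clipped to $[c_f/4,C_f]$. Put $g_1=hm/\hat h$ and $g_2=\dots=g_p=1-h/\hat h$. Then

$$
m=\sum_{i=1}^pg_1\cdots g_i+m(1-h/\hat h)^p. \tag{2}
$$

Before clipping, the histogram has bias $O(n^{-\min(\beta,1)/(2d)})$. By Rosenthal's inequality its central moment of order $2p$ is $O(n^{-p/2})$. We can therefore fix $p=p(\beta,d)$ so that the last term of (2) has expected squared $L^2$ norm $O(n^{-8s})$.

Given block 0, block $l$ provides an unbiased signed measure $\hat g_l$ for $g_l$. For $l=1$ it is the block average of point masses at $X$ with weights $A1\{Z=z\}/\hat h(X)$. For $l\ge2$ it is Lebesgue measure minus the block average with weights $1\{Z=z\}/\hat h(X)$.

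For a level $K$ with $\kappa\le K\le n^2$, put $K_1=\infty$ and $K_2=K$. Let $K_3\in[\kappa,K]$ be a level of order $\sqrt{\kappa K}$. Define

$$
\hat m^K=\sum_{i=1}^p\ \sum_{J\subseteq\{1,\dots,i\},\ |J|\le3}\ \prod_{l\in J}(\bar\Pi_{K_{|J|}}-\bar\Pi_\kappa)\hat g_l\prod_{l\le i,\ l\notin J}\bar\Pi_\kappa\hat g_l .
$$

Each product has at most one unsmoothed factor, so it is a signed measure. Let $\hat\Delta^K$ be the difference between the two arms, and let $\bar\Delta^K$ be its mean given block 0.

**Lemma 1 (Source moments).** Uniformly over $\mathcal M$:

(a) $\operatorname{Var}(\langle\phi,\hat\Delta^K\rangle\mid\text{block }0)\lesssim\|\phi\|_2^2K/n^2$ for bounded $\phi$.

(b) $E\|\hat\Delta^K\|_{\rm TV}^2\lesssim1$.

(c) $E\|\Gamma_k(\bar\Delta^K-\Delta_A)\|_2^2\lesssim \mathsf b(k,K)^2$, where

$$
\mathsf b(k,K)=\begin{cases}K^{-2s},&k\le\kappa,\\ K^{-2s}+\kappa^{-3s},&\kappa<k\le K,\\ (\kappa k)^{-s}+\kappa^{-3s},&K=\kappa<k.\end{cases}
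$$

*Proof.* Condition on block 0.

(a) List the factors $F_1,\dots,F_i$ of one product in decreasing order of resolution. They are independent and have bounded means $\bar F_l$. For fixed $\Phi$ we have $\operatorname{Var}\langle\Phi,F_l\rangle\lesssim\|\Phi\|_2^2/n$. A factor of finite resolution $K'$ satisfies $EF_l(x)^2\lesssim K'/\kappa$. Now write

$$
\prod_lF_l-\prod_l\bar F_l=\sum_l\bar F_1\cdots\bar F_{l-1}(F_l-\bar F_l)F_{l+1}\cdots F_i .
$$

In each summand, condition on the later factors. Their pointwise second moments multiply to $O(1)$ if $|J|\le1$, and to $O((K_{|J|}/\kappa)^{|J|-1})=O(K/\kappa)$ otherwise. This proves (a).

(b) Each $|F_l|$ is at most a constant times the sum of Lebesgue measure and the block's covariate histograms at level $\kappa$ and at its own resolution. At infinite resolution the histogram is the empirical measure. These majorants satisfy the bounds used in (a). Taking $\phi=1$ gives second moment $O(1+K/n^2)=O(1)$.

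(c) Let $\|g\|_*$ be the largest Hölder norm of $g$ on a $\kappa$-cell after that cell is rescaled to the unit cube. This norm is submultiplicative up to a constant, and

$$
\|g-\Pi_{K'}g\|_\infty\lesssim\|g\|_*(\kappa/K')^s,\qquad K'\ge\kappa. \tag{3}
$$

Put $g_l^\perp=g_l-\bar\Pi_\kappa g_l$. Since $\hat h$ is constant on $\kappa$-cells, Taylor's theorem gives $\|\bar\Pi_\kappa g_l\|_*\lesssim1$ and $\|g_l^\perp\|_*\lesssim\kappa^{-s}$.

Expand the products in (2) according to the set $J$ of factors $g_l^\perp$. Terms with $|J|\le1$ are estimated without bias. Terms with $|J|\ge4$ are $O(\kappa^{-4s})$. They and the remainder in (2) are within every stated bound.

For $t=|J|\in\{2,3\}$, the mean of the estimator replaces $g_l^\perp$ by $g_l^\perp-d_l$, where $d_l=g_l-\bar\Pi_{K_t}g_l=O(K_t^{-s})$. Error terms with at least two factors $d_l$ are $O(\kappa^{-(t-2)s}K_t^{-2s})$.

In a term with exactly one $d_l$, the cofactor has $*$-norm $O(\kappa^{-(t-1)s})$. By (3) it is within $O(\kappa^{-(t-2)s}K_t^{-s})$ of a piecewise polynomial of degree $\ell$ on $K_t$-cells. Let $\phi$ be in the range of $\Pi_k$ with $k\le K_t$. Its product with that polynomial has degree at most $2\ell$ and is orthogonal to $d_l$. The whole error therefore pairs with $\phi$ to

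$$
O\big(\|\phi\|_2\,\kappa^{-(t-2)s}K_t^{-2s}\big)=O\big(\|\phi\|_2K^{-2s}\big),
$$

where we used $K\lesssim\kappa^2$ for $t=3$.

This proves the first case. In the other two cases, bound the $t=3$ error pointwise by $O(\kappa^{-3s})$. In the third case the $t=2$ error is the term itself, which has $*$-norm $O(\kappa^{-2s})$. By (3), its image under $\Gamma_k$ is $O((\kappa k)^{-s})$. ∎

### A.2 Mean-square control

Fix $a\in(0,1]$ and $\varepsilon\ge r_n$. Retain the levels $\mathcal K=\{k:k^{-s}\bar w_k\ge\varepsilon\}$. Let $K_*$ be the largest level not exceeding $\max\{\kappa,\varepsilon^{-1/(2s)}\}$. Every retained level is at most $K_*$, and

$$
K_*\le n^2,\qquad K_*^{-2s}\lesssim\varepsilon,\qquad K_*/n^2\le\varepsilon^2. \tag{4}
$$

Let $K_m\in[\kappa,K_*]$ be a level of order $\sqrt{\kappa K_*}$. Set $\hat\Delta_k=\Gamma_k\hat\Delta^{K(k)}$, where

$$
K(k)=\begin{cases}\text{the largest level}\le\max\{\kappa,(\varepsilon k^s)^{-1/(2s)}\},&k\le\kappa,\\ K_m,&\kappa<k\le K_m,\\ \kappa,&k>K_m.\end{cases}
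$$

The *uniform variant* uses $K(k)=K_*$ in the first line.

**Lemma 2 (Pooled error).** The statistic $\sum_{k\in\mathcal K}\langle\hat f_k,\hat\Delta_k\rangle$ estimates $T_A$ with root-mean-square error $O(\varepsilon(1+\mu/a)\log n)$. The logarithm is absent for the uniform variant. For either choice and every retained $k\le\kappa$,

$$
E\|\hat\Delta_k\|_2^2\lesssim k^{-s}\bar w_k(1+\mu/a)+kK(k)/n^2. \tag{5}
$$

*Proof.* Both $\Gamma_kf_T$ and $\Gamma_k\Delta_A$ are uniformly $O(k^{-s})$. By (1),

$$
\|\Gamma_k\Delta_A\|_1\lesssim\min\{k^{-s},\mu\}\le\bar w_k(1+\mu/a).
$$

Hence the omitted levels contribute $O(\varepsilon(1+\mu/a))$.

The range of $\Gamma_k$ has dimension $O(k)$. With $\mathsf b_k=\mathsf b(k,K(k))$, Lemma 1 gives

$$
E\|\hat\Delta_k\|_2^2\lesssim\|\Gamma_k\Delta_A\|_2^2+\mathsf b_k^2+kK(k)/n^2 .
$$

For retained $k\le\kappa$ we have $\mathsf b_k\lesssim\varepsilon k^s\le\bar w_k$, which proves (5).

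The error at a retained level is $\langle\Gamma_kf_T,\hat\Delta_k-\Gamma_k\Delta_A\rangle+\langle\hat f_k-\Gamma_kf_T,\hat\Delta_k\rangle$. Its root mean square is at most a constant times

$$
k^{-s}\mathsf b_k+k^{-s}\sqrt{K(k)/n^2}+n^{-1/2}(k^{-s}+\mathsf b_k)+\sqrt{kK(k)/n^3}.
$$

By (4), the last three terms sum to $O(\varepsilon)$. For the final one, sum geometrically in each of the three ranges of $k$. The first term sums over $k>\kappa$ to $O(\kappa^{-s}K_m^{-2s}+\kappa^{-4s})=O(\varepsilon)$. For $k\le\kappa$ it is $O(\varepsilon)$ per level, or $O(\varepsilon k^{-s})$ in the uniform variant. ∎

**Lemma 3 (Cost of an exchange).** Release has disclosure $O(q)$ and adds a conditionally centered error of variance $kE\|\hat\Delta_k\|_2^2/(nq)$. Query has disclosure $O(q\log n)$ and adds mean-square error $O((k^{-2s}+k/n)/q+n^{-2})$. Disclosure is subadditive over exchanges that use fresh randomness.

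*Proof.* Each of the $O(k)$ released coefficients has sampling variance $O(1/n)$. Compare the law of the message given the data with the Gaussian law centered at the population coefficients. This bounds the information by $O(k\cdot n^{-1}\cdot nq/k)=O(q)$. The variance formula is immediate.

The number of queries is independent of the data, and each query and answer has $O(\log n)$ bits. Rounding changes the conditional mean by at most $\|\hat\Delta_k\|_1/n$. Each summand is at most $q^{-1}\|\hat\Delta_k\|_1\sup_Q|\tilde f|$ in absolute value. Equivalence of norms on polynomials gives $E\sup_Q|\tilde f|^2\lesssim k^{-2s}+k/n$ for each fixed $Q$. Independence of the samples, Lemma 1(b) and the compound Poisson variance formula give the error bound.

Separate transcripts are conditionally independent given the data, which proves subadditivity. ∎

### A.3 Supporting length bound

**Lemma 4 (Score inversion).** Suppose that $E(\hat T_A-T_A)^2\le\eta^2(1+\mu/a)^2$ for both responses and all $P\in\mathcal M$. For $0<\alpha'<1$, put $\varrho=\eta\sqrt{2/\alpha'}$. Report $[-1,1]$ if $\varrho>a/4$. Otherwise report the possibly empty interval

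$$
\{t\in[-1,1]:|\hat T_Y-t\hat T_D|\le3\varrho(1+|\hat T_D|/a)\}.
$$

Coverage is at least $1-\alpha'$ on $\mathcal M$, and expected length is $O(\min\{1,\varrho/a\})$ when $\mu\ge a$.

*Proof.* Assume $\varrho\le a/4$. By Chebyshev's inequality, with probability at least $1-\alpha'$ both errors are at most $\varrho(1+\mu/a)\le(a+\mu)/4$. On that event $a+\mu\le\frac43(a+|\hat T_D|)$. Thus

$$
|\hat T_Y-\theta\hat T_D|\le2\varrho(1+\mu/a)\le3\varrho(1+|\hat T_D|/a).
$$

The length is at most $\min\{2,\ 6\varrho/|\hat T_D|+6\varrho/a\}$. When $\mu\ge a$, we also have $P(|\hat T_D|<\mu/2)\le16\eta^2/a^2\lesssim\varrho/a$. ∎

## B Lower-bound construction and proof

### B.1 Two information inequalities

We use two standard properties of protocols, both obtained by induction on the messages. Independent inputs remain independent given the transcript. The law of a site's seed, given both inputs and the transcript, depends only on that site's input and the transcript.

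Say that a centered function $\varphi$ with $|\varphi|\le1$ has *type* $(\sigma,M)$, where $0<\sigma\le M$, if

$$
E\varphi^{2r}\le r!\,\sigma^2M^{2r-2}\qquad\text{for all integers }r\ge1 .
$$

It then also has type $(\sigma\wedge1,M\wedge1)$.

**Lemma 5 (Interactive contraction).** Let $(\mathsf T_i,\mathsf S_i)$, $i\le k$, be independent pairs. Under $P_\tau$, $|\tau|\le1/2$, let each have density $1+\tau\varphi(\mathsf T_i)\psi(\mathsf S_i)$ with respect to the product of its marginals. Suppose $\varphi$ and $\psi$ have types $(\sigma_T,M_T)$ and $(\sigma_S,M_S)$. For every protocol with inputs $\mathsf T$ and $\mathsf S$,

$$
\mathrm{KL}\big(P_\tau^{\mathsf S,W}\,\|\,P_0^{\mathsf S,W}\big)\lesssim\tau^2\big\{\sigma_S^2M_T^2\,I_\tau(\mathsf T;W\mid\mathsf S)+\sigma_T^2M_S^2\,I_\tau(\mathsf S;W\mid\mathsf T)\big\}.
$$

The same bound holds for the law of $(\mathsf T,W)$.

*Proof.*

1. *Reduction to one coordinate.* The divergence between the joint laws of $(\mathsf T,\mathsf S,W)$ is $I_\tau(\mathsf T;\mathsf S)$. Under $P_0$ the inputs are independent given $W$. The chain rule therefore bounds the left side by $I_\tau(\mathsf T;\mathsf S)-I_\tau(\mathsf T;\mathsf S\mid W)$.

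   Put $W_i=(W,\mathsf T_{<i},\mathsf S_{>i})$. A second use of the chain rule bounds this difference by $\sum_i\Lambda_i$, where
   $$\Lambda_i=I_\tau(\mathsf T_i;\mathsf S_i)-I_\tau(\mathsf T_i;\mathsf S_i\mid W_i).$$
   Independence of the pairs gives
   $$\sum_iI_\tau(\mathsf T_i;W_i\mid\mathsf S_i)\le\sum_iI_\tau(\mathsf T_i;W\mid\mathsf T_{<i},\mathsf S)=I_\tau(\mathsf T;W\mid\mathsf S),$$
   and likewise with the sites exchanged. It suffices to bound each $\Lambda_i$ by the corresponding one-coordinate expression.

2. *A product reference law.* Fix $i$. Let $R$ make the $i$th pair independent while retaining the $P_\tau$-channel from that pair to $W_i$. Under $R$, the sites' inputs are independent given $(\mathsf T_{<i},\mathsf S_{>i})$. Hence $\mathsf T_i$ and $\mathsf S_i$ are independent given $W_i$.

   Let $\bar\varphi,\bar\psi,U,V$ be the $R$-conditional means of $\varphi,\psi,\varphi^2,\psi^2$ given $W_i$. The chain rule gives
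   $$\Lambda_i\le\mathrm{KL}(P_\tau^{\mathsf T_i,W_i}\|R^{\mathsf T_i,W_i})+\mathrm{KL}(P_\tau^{\mathsf S_i,W_i}\|R^{\mathsf S_i,W_i}).$$
   The two likelihood ratios are $1+\tau\varphi\bar\psi$ and $1+\tau\bar\varphi\psi$. Bounding divergence by chi-square yields
   $$\Lambda_i\le\tau^2E_R[U\bar\psi^2+V\bar\varphi^2].$$

3. *Posterior moments.* Let $H_T,H_S$ be the divergences of the two $R$-posteriors given $W_i$ from their marginals. Put
   $$x=\frac{U-E\varphi^2}{\sigma_T^2}\ge-1,\qquad y=\frac{V-E\psi^2}{\sigma_S^2}\ge-1,\qquad F(x)=\min\{x^2,|x|\}.$$
   The type condition makes $\varphi$ sub-Gaussian with variance proxy $O(M_T^2)$. It also gives the Bernstein bound
   $$\log Ee^{t(\varphi^2-E\varphi^2)}\le\frac{t^2\sigma_T^2M_T^2}{1-|t|M_T^2},\qquad |t|<M_T^{-2}.$$
   The variational formula for divergence then yields $\bar\varphi^2\lesssim M_T^2H_T$ and $|x|\le2\sqrt z+z$, where $z=M_T^2H_T/\sigma_T^2$. Thus $F(x)\le9M_T^2H_T/\sigma_T^2$. The source bounds are the same.

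4. *Simultaneous large values.* Use $\bar\psi^2\le V$ and separate the cases $x\le1$, $\;y\le1<x$ and $x,y>1$. This gives
   $$U\bar\psi^2\le2\sigma_T^2\bar\psi^2+4\sigma_T^2\sigma_S^2\{F(x)+(xy)_+\}.$$
   Under $R$ the pair is independent both before and after conditioning on $W_i$. Hence $E_R[xy]=0$, so $E_R(xy)_+=E_R(xy)_-$. When $xy<0$, one factor lies in $[-1,0)$, and therefore $|xy|\le F(x)+F(y)$. Step 3 and symmetry now give
   $$\Lambda_i\lesssim\tau^2\{\sigma_S^2M_T^2E_RH_T+\sigma_T^2M_S^2E_RH_S\}.$$

5. *Return to $P_\tau$.* We have $E_RH_T=I_R(\mathsf T_i;W_i)\le I_R(\mathsf T_i;W_i\mid\mathsf S_i)$. The last quantity is the least average divergence of the channel from a kernel depending on $\mathsf S_i$ alone. Since $R\le2P_\tau$, it is at most $2I_\tau(\mathsf T_i;W_i\mid\mathsf S_i)$. The same argument applies to $H_S$. ∎

Lemma 5 involves information under a mixture. The next lemma converts it to information under fixed parameters.

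**Lemma 6 (Parameters and records).** Let $\lambda$ have finitely many independent coordinates on $[-1,1]$, each with density at least $1/4$. Given $\lambda$, let $\mathsf X$ have a density $\ell_\lambda$ that is bounded above and away from zero, with bounded continuous gradient in $\lambda$. Suppose its score vector is sub-Gaussian with variance proxy $M^2$ at every $\lambda$. For any channel from $\mathsf X$ to $W$,

$$
I(\mathsf X;W)\le(1+4M^2)\,I(\mathsf X;W\mid\lambda).
$$

*Proof.* The density $p_\lambda(W)$ of the output is the conditional mean of $\ell_\lambda(\mathsf X)$ under the reference law. Hence $\nabla\log p_\lambda(W)$ is the posterior mean of the score. By the variational formula, its squared norm is at most $2M^2$ times the divergence of the posterior of $\mathsf X$ from its law given $\lambda$. Thus

$$
E|\nabla\log p_\lambda(W)|^2\le2M^2I(\mathsf X;W\mid\lambda).
$$

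The prior is the image of a standard Gaussian under a 2-Lipschitz quantile map. The Gaussian inequality $\operatorname{Ent}(f)\le\frac12E[|\nabla f|^2/f]$ of Gross [1975] therefore holds for the prior with constant 2. Apply it to $\lambda\mapsto p_\lambda(W)$ and integrate over $W$. This gives $I(\lambda;W)\le4M^2I(\mathsf X;W\mid\lambda)$. Finally, $I(\mathsf X;W)=I(\lambda;W)+I(\mathsf X;W\mid\lambda)$. ∎

### B.2 Admissible mixtures

Fix a smooth function $\chi$ on $\mathbb R^d$ with $|\chi|\le1$ and $\int\chi=0$. Require it to vanish outside the unit cube and to be nonzero almost everywhere inside. Write $\chi_i^k$ for its copy on the $i$th $k$-cell. Let $c>0$ be a small constant.

**Algorithm 2 (Lower families).** Take $f_S=1$ and a complier share $b\le1/4$. Given functions $y_0,y_1$, set

$$
P(D=j,Y=y\mid Z=z,X)=\frac{1+(-1)^{j+z}b}4+\frac{(2y-1)y_z}2,\qquad j,y,z\in\{0,1\}.
$$

For an amplitude $w\le b$ and a profile $t$ with $|t|\le1$, use one of two source families.

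- *Direct.* Set $e=1/2$, $y_0=0$ and $y_1=cwt$. Put $N'=n$.
- *Hidden*, for $r_n\le w<n^{-2s}$, which forces $s<1/4$. Let $K$ be the smallest level at least $w^{-1/(2s)}$, so that $n<K\lesssim n^2$. With independent $\zeta_l$ uniform on $[-1,1]$, set
$$\xi=cK^{-s}\sum_l\zeta_l\chi_l^K,\qquad e=\tfrac12+\xi,\qquad y_z=t\xi/\pi_z.$$
Put $N'=N(w)\asymp n^2/K$.

For $0\le\tau\le1/2$, use one of two priors.

- *Constant.* Set $f_T=1$, $t\equiv\tau$ and $k=1$.
- *Correlated.* Take a level $k\le n^2$ with $w\le k^{-s}$, and with $k\le K$ in the hidden family. Draw independent pairs $(u_i,v_i)$ with density $(1+\tau uv)/4$ on $[-1,1]^2$. Set
$$f_T=1+ck^{-s}\sum_iu_i\chi_i^k,\qquad t=\sum_iv_i\chi_i^k .$$

**Lemma 7 (Admissibility and effect separation).** These laws belong to $\mathcal M$ and have $\mu=b$. Under the prior, $\theta$ has mean $\tau G$. For the constant prior $|G|\asymp w/b$, and for the correlated prior $|G|\asymp k^{-s}w/b$. The standard deviation of $\theta/G$ is as follows.

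| | Direct | Hidden |
|---|---|---|
| Constant | $0$ | $O(K^{-1/2})$ |
| Correlated | $O(k^{-1/2})$ | $O(k^{s-1/2})$ |

*Proof.* Give always-takers the cells with $(z,j)=(0,1)$ and never-takers those with $(z,j)=(1,0)$. Give compliers the margins

$$
P(C=1,Y(j)=y\mid X)=\tfrac12\{b+(2j-1)(2y-1)(y_1-y_0)\}.
$$

Couple these margins independently, set unused potential outcomes to zero, and use the same conditional law in both populations. For small $c$ we have $|y_z|\le1/4$ and $|y_1-y_0|\le b$, so all masses are nonnegative. Every perturbation has Hölder norm $O(c)$. Thus the law is in $\mathcal M$, with $\mu=b$ and $\Delta_Y=y_1-y_0$.

In the direct family $\Delta_Y=cwt$. Under the correlated prior, $T_Y$ is then a constant multiple of $k^{-s}w\cdot k^{-1}\sum_iu_iv_i$, and $Eu_iv_i=\tau/9$.

In the hidden family $\Delta_Y=-2t\xi^2/(1/4-\xi^2)$. Since $Ev_i=0$, the mean of $T_Y$ is linear in $\tau$. The slope has the stated order because $\int\sum_i(\chi_i^k)^2\sum_l(\chi_l^K)^2$ is bounded away from zero. Indeed, that integral is positive for each ratio $K/k$ and has a positive limit as the ratio grows.

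Finally, the hidden $T_Y$ is a sum of $k$ independent terms of size $O(w/k)$ under the correlated prior. Under the constant prior it is a sum of $K$ independent terms of size $O(w/K)$. ∎

### B.3 Indistinguishability and length

Take an honest protocol with disclosure at most $B$. Give each site a Poisson sample of mean size $2n$. Each site first announces whether it has at least $n$ records. If both do, they run the protocol on random ordered subsets of size $n$. Otherwise they report $\{0\}$. Under each fixed law this has disclosure at most $B+\log4$.

Let $\mathsf T_i,\mathsf S_i$ be the data in the $i$th $k$-cell. The cell counts have laws that do not depend on the parameters, as do the source counts in $K$-cells. Condition on the following bounds, which hold together with probability $1-o(1)$ by Chernoff's inequality.

- Each $k$-cell has $O(n/k+\log n)$ records at each site. If $k\ge n^{1+\gamma'}$ for a fixed $\gamma'>0$, this bound may be replaced by a constant depending on $\gamma'$.
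- In the hidden family, each $K$-cell has at most $\log n$ source records. Each $k$-cell contains $O(N'/k+\log n)$ $K$-cells with two or more source records.

After conditioning, the $k$-cells remain independent and the prior is unchanged. Coverage is at least $1-\alpha-o(1)$. Expected length and fixed-law information increase by a factor of at most 2. In particular,

$$
I(\mathsf T,\mathsf S;W\mid\text{all parameters})\le6B. \tag{6}
$$

Let $Q_\tau$ be the law of the reported interval in this experiment.

**Lemma 8 (Proximity).** For the constant prior, $\mathrm{TV}(Q_\tau,Q_0)^2\lesssim\tau^2N'w^2$. For the correlated prior,

$$
\mathrm{TV}(Q_\tau,Q_0)^2\lesssim\tau^2B\,\{\sigma_S^2M_T^2+(\sigma_T^2\wedge1)M_S^2\},
$$

where

$$
\sigma_T^2\lesssim k^{-2s}\frac nk,\quad M_T^2\lesssim k^{-2s}\Big(1+\frac nk\Big)\log n,\quad
\sigma_S^2\lesssim w^2\frac{N'}k,\quad M_S^2\lesssim w^2\Big(1+\frac{N'}k\Big)\log^5n .
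$$

In the direct family, the logarithms can be dropped if $k\le n^{1-\gamma'}$ or $k\ge n^{1+\gamma'}$, with constants depending on $\gamma'$.

*Proof.*

1. *Scores.* Given the counts, the target score in $u_i$ is a sum of independent centered terms of size $O(k^{-s})$, one per record. In the direct family, the source score in $v_i$ has the same form with terms of size $O(w)$.

   In the hidden family $\pi_zy_z=t\xi$. A record in the $l$th $K$-cell therefore has likelihood ratio $1+\zeta_l(\omega+v_i\omega')$ against the law with $\xi=0$. Here $\omega,\omega'$ are functions of the record of size $O(K^{-s})$. After averaging over $\zeta_l$, a $K$-cell with $m\le\log n$ records has likelihood
   $$E_\zeta\prod_{r\le m}\{1+\zeta(\omega_r+v_i\omega_r')\}\ge\tfrac12 .$$
   Since $E\zeta=0$, its derivative in $v_i$ is $O(m(m-1)w)$. Given the counts, the score is thus a sum over $K$-cells of independent centered terms of that size.

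   In each case let $\mathcal V$ be the sum of the squared term bounds in one $k$-cell. Set $\sigma^2=4E\mathcal V$ and $M^2=4\max\mathcal V$. The count bounds give the stated orders. For the hidden family we also use $E[m^2(m-1)^2]\lesssim(n/K)^2$.

2. *Constant prior.* The same calculation with $\tau$ in place of $v_i$ bounds the Fisher information of all the data by $O(N'w^2)$. Integrating the absolute score from $0$ to $\tau$ proves the first claim.

3. *Types.* Under the correlated prior, $(\mathsf T_i,\mathsf S_i)$ has density $1+\tau\varphi\psi$ with respect to the product of its marginals. Here $\varphi=E_0[u_i\mid\mathsf T_i]$ and $\psi=E_0[v_i\mid\mathsf S_i]$. Integration by parts on $[-1,1]$ gives
   $$\varphi=E_0\big[\tfrac12(1-u_i^2)\times\text{score}\mid\mathsf T_i\big].$$
   Jensen's and Hoeffding's inequalities yield $E\varphi^{2r}\le r!\,E(4\mathcal V)^r$. Hence $\varphi$ has type $(\sigma_T,M_T)$. Likewise $\psi$ has type $(\sigma_S,M_S)$.

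4. *Information.* Given $\mathsf S$, the $u_i$ are independent with densities $(1+\tau u\psi(\mathsf S_i))/2\ge1/4$. Lemma 6 and (6) give
   $$I_\tau(\mathsf T;W\mid\mathsf S)\lesssim(1+M_T^2)\,I_\tau(\mathsf T;W\mid\mathsf S,u)\lesssim(1+M_T^2)B .$$
   Here the law of $(\mathsf T,W)$ given $(\mathsf S,u)$ does not involve the other parameters.

   In the same way, $I_\tau(\mathsf S;W\mid\mathsf T)\lesssim(1+M_S^2)I_\tau(\mathsf S;W\mid\mathsf T,v)$. In the direct family the last information is $O(B)$. In the hidden family, apply Lemma 6 once more, to $\zeta$ given $(\mathsf T,v)$. Its score has variance proxy $O(K^{-2s}\log n)=O(1)$, so that information is again $O(B)$.

5. *Assembly.* Apply Lemma 5 with both types truncated at 1. Use $(M^2\wedge1)(1+M^2)\le2M^2$, data processing and Pinsker's inequality. ∎

**Lemma 9 (From proximity to length).** Suppose that, for $0\le\tau\le\tau_0\le1/2$, we have $\mathrm{TV}(Q_\tau,Q_0)\le(1-\alpha)/4$ and the standard deviation of $\theta/G$ is $o(\tau_0)$. Then the original protocol has expected length $\gtrsim\tau_0|G|$ at some law with $\mu=b$.

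*Proof.* Let $J=\lceil4/(1-\alpha)\rceil$ and $\tau_j=j\tau_0/J$ for $1\le j\le J$. Place a window of half-width $\tau_0|G|/(4J)$ around each $\tau_jG$. By coverage and Chebyshev's inequality, the interval meets window $j$ with $Q_{\tau_j}$-probability at least $3(1-\alpha)/4$. Its $Q_0$-probability of doing so is at least $(1-\alpha)/2$.

Under $Q_0$ the interval therefore meets at least two windows on average. An interval that meets $m$ windows has length at least $(m-1)\tau_0|G|/(2J)$. Taking expectations proves the claim. ∎

## C Proofs of the main results

Write $\delta=\delta_{n,B}(a)$. Call the minimum in Definition 3 the *value* of the pair $(k,w)$. We first record that

$$
\text{a pair with value at least }r_n\text{ satisfies }\quad w\ge r_n,\qquad r_n^{-1}\le k\le n^2. \tag{7}
$$

Indeed, $k^{-2s}\ge k^{-s}w\ge r_n$ gives the first and last inequalities. Also $N(w)\ge N(r_n)=r_n^{-2}$, so $k\ge r_n\sqrt{nN(w)}\ge r_n^{-1}$.

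**Proof of Theorem 1.**

1. *Choice of exchanges.* If $B=\infty$, the target sends its sample and Lemma 2 suffices for Steps 1 and 2. Otherwise fix $a$ and put $\varepsilon=r_n+\delta$. For a retained level $k$, the amplitude $w=\varepsilon k^s$ is at most $\bar w_k$. Since $k^{-s}w=\varepsilon>\delta$, Definition 3 forces
   $$\nu(k,w)\le\varepsilon\sqrt B. \tag{8}$$
   If $k\le\kappa$ and the first entry defining $\nu$ is the smaller, use Release with $q=c'B/\log^2n$. Otherwise use Query with $q=c'B/\log^3n$. Here $c'$ is a small constant.

2. *Error.* At a Query level, $k^{-s}+\sqrt{k/n}\le2\nu$. For $k>\kappa$ this follows from $k>n\ge N(w)$. By Lemma 3 and (8), the added root-mean-square error is $O(\varepsilon\log^{3/2}n)$.

   At a Release level, $n^2/K(k)\asymp N(w)$. By (5), the added variance is at most a constant times
   $$\Big\{\frac{k^{1-s}\bar w_k}{nB}+\frac{\nu^2}B\Big\}(1+\mu/a)\log^2n .$$
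   The first term in braces is at most $\varepsilon^2$, as three cases show.

   - If $s\ge1/2$, it is at most $1/n$.
   - If $k^{-s}\bar w_k\le k/n$, it is at most $\nu^2/B$.
   - Otherwise choose a real $k'\in(k,n]$ with $k'^{-s}\bar w_{k'}=k'/n$. Since $s<1/2$, the term is increasing in $k$ and is at most $k'^2/(n^2B)$. The pair $(k',\bar w_{k'})$ has value at least $k'/(n\sqrt B)$, so this is at most $\delta^2$.

   Sum over the $O(\log n)$ levels and add Lemma 2. The root-mean-square error of $\hat T_A$ is $O(\varepsilon(1+\mu/a)\log^{5/2}n)$.

3. *One protocol for all floors.* Run this construction for both responses and every dyadic $a\in[1/n,1/4]$. There are $O(\log^2n)$ exchanges, so the total disclosure is at most $B$ when $c'$ is small. Apply Lemma 4 at each floor, dividing $\alpha$ equally among the floors, and intersect the intervals. Replace an empty intersection by $\{0\}$.

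   The result is honest. Its expected length is $O(\varepsilon a^{-1}\log^3n)$ whenever $\mu\ge a$. Since $\delta_{n,B}(a)$ is nondecreasing in $a$, the bound extends to all $a\ge2/n$. For smaller floors it is trivial.

4. *Pooled lower bound.* Use the constant prior with $w=r_n$ and $b=\max\{a,r_n\}$. Take the direct family if $s\ge1/4$ and the hidden family otherwise. In both cases $N'w^2=1$. Lemmas 7–9 with a small constant $\tau_0$ give
   $$L_{n,B}(a)\gtrsim\min\{1,r_n/a\}. \tag{9}$$

5. *Disclosure lower bound.* We may assume $\delta>2r_n$. Choose a pair with value at least $\delta/2$. Reduce $w$ until $k^{-s}w$ equals that value. This can only increase $\nu$, so $k^{-s}w\sqrt B\le\nu(k,w)$. The bounds (7) apply. Rounding $k$ down to a level changes only constants.

   Use the correlated prior with $b=a$. Take the hidden family if $k<n$ and $w<n^{-2s}$, and the direct family otherwise. Replacing $N(w)$ by $N'$ changes $\nu$ by at most a factor of 2. Lemma 8 gives
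   $$\mathrm{TV}(Q_\tau,Q_0)^2\lesssim\tau^2B\,w^2\log^5n\,\Big\{k^{-2s}\frac{nN'}{k^2}+k^{-2s}\frac{N'}k+\Big(k^{-2s}\frac nk\Big)\wedge1\Big\}.$$
   The middle term is at most the first when $k<n$ and at most the third when $k\ge n$. The braces are therefore $O(k^{-2s}/\nu^2)$, and the whole bound is $O(\tau^2\log^5n)$.

   Take $\tau_0$ to be a small multiple of $\log^{-5/2}n$. By (7) and Lemma 7, the standard deviation of $\theta/G$ is polynomially small. Lemma 9 gives $L_{n,B}(a)\gtrsim\delta/(a\log^{5/2}n)$. Together with (9), this proves the theorem. ∎

**Proof of Proposition 1.** The number $\delta^\circ$ is the supremum over $k>0$ of

$$
\min\Big\{k^{-2s},\ ak^{-s},\ \frac k{n\sqrt B},\ \sqrt{\frac k{nB}}\Big\}.
$$

To see this, note that the supremum is the least of the four values at which a decreasing entry crosses an increasing one. Values $k<1$ contribute at most $1/n$. If $a\ge\sqrt\rho$, the choice $k=\rho^{-1/(2s)}$ shows that $\delta^\circ=\rho$.

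We always have $\nu(k,w)\ge\min\{k/n,\sqrt{k/n}\}$. The reverse inequality holds within a factor of 2 if $k\ge n$ or $w\ge n^{-2s}$. It remains to bound the value $x$ of a pair with $k<n$ and $w<n^{-2s}$. Such a value satisfies

$$
x\le k^{-s}w,\qquad x\le k\,n^{-3/2}w^{-1/(4s)}B^{-1/2}.
$$

Using $k\le n$ and $w\ge x$ in the second inequality gives $x\le(nB)^{-2s/(4s+1)}$, which equals $\rho$ when $B\ge n^{4s}$. When $B\le n^{4s}$, we have $x\le n^{-2s}\le\rho$. This proves part 1.

Eliminating $k$ instead gives $x^{1+s}\le w^{3/4}n^{-3s/2}\le n^{-3s}$. For $s\ge1/8$ we have $3s/(1+s)\ge4s/(4s+1)$, so $x\le r_n$. This proves part 2. Part 3 follows from (7) and $w\le a$. ∎

**Proof of Theorem 2.**

1. *Upper bound in part 1.* Use the uniform variant of Lemma 2, with its floor parameter set to 1 and $\varepsilon=r_n+(n^2B)^{-s/(2s+1)}$. Since $\varepsilon\ge n^{-2s}$, we have $K_*=\kappa$.

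   Put $c_k=k^{1/2-s}n^{-1/2}+k/n$. Use Release at every retained level, with $q_k$ a small multiple of $Bc_k/\sum_jc_j$. The disclosure is at most $B$. By (5), the added variance is $O((\sum_kc_k)^2/B)$.

   The largest retained level satisfies $\bar k\asymp\varepsilon^{-1/(2s)}$. Since $s\ne1/2$, geometric summation gives
   $$\sum_kc_k\lesssim n^{-1/2}+\bar k^{-2s}+\bar k/n\lesssim\varepsilon\sqrt B.$$
   The total mean-square error is $O(\varepsilon^2)$, and Lemma 4 applies.

2. *Upper bound in part 3.* Use the same uniform variant with $\varepsilon=r_n$. The target rounds each covariate to a grid point in the same $K_*$-cell and sends the results. A mesh equal to a sufficiently large fixed negative power of $n$ changes every $\hat f_k$ by $O(1/n)$ uniformly. By Lemma 1(b), the added error is negligible. The message has $O(n\log n)$ bits, and Lemma 4 gives length $O(r_n)$.

3. *Lower bounds.* The term $r_n$ comes from (9). For the other terms use the direct family and the correlated prior, with $b=a$ and $w=k^{-s}$. This is at most $a$ for large $n$.

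   In part 1 take $k\asymp(n^2B)^{1/(4s+2)}$, so that $k\le n^{1-\gamma'}$ for some $\gamma'>0$. Lemma 8 gives
   $$\mathrm{TV}(Q_\tau,Q_0)^2\lesssim\tau^2Bk^{-4s}(n/k)^2\asymp\tau^2.$$
   In part 2 we may assume $B\le n$, since otherwise $r_n$ dominates. Take $k\asymp(nB)^{1/(4s+1)}$, so that $k\ge n^{1+\gamma'}$. Lemma 8 gives
   $$\mathrm{TV}(Q_\tau,Q_0)^2\lesssim\tau^2Bk^{-4s}(n/k)\asymp\tau^2.$$
   In both cases Lemmas 7 and 9 apply with a constant $\tau_0$. They give length $\gtrsim k^{-2s}$, which is the asserted order. ∎
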